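# The Price of Irreversibility in Batch Stationary Distribution Estimation for Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many transitions are needed to estimate the stationary distribution of a diffusion, and how much of this cost is due to irreversibility. The diffusion has unknown, bounded, sufficiently smooth and uniformly elliptic coefficients on a torus of side $L$ and volume $V=L^d$, with $d$ fixed. Its mixing time can be exponential in $L$. The data are $n$ independent unit-time transitions, started from an unknown density comparable to the uniform one.

Up to constants and truncation at one, the minimax squared error is $V^2/n$. The fixed point of a two-batch variational power method attains this rate, even in relative error for rare unions of unit cubes, and adaptive simulation cannot improve it. Under detailed balance the rate falls to $V\log L/n$ for $d=2$ and to $V/n$ for $d\ge3$, provided $n\ge V^{1+\delta}$ and the coefficients have a number of derivatives depending on $\delta$. Under the same conditions we find the rate at every distance from detailed balance. Finally, a bounded model of fixed finite size for the density ratio reduces the absolute squared error of reversible diffusions to $L^2/n$. Without reversibility, even a two-element model can leave it at $L^{2d}/n$.

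## 1 Introduction

A metastable system may have to be watched for an exponentially long time before one trajectory reveals its long-run behavior. Wen et al. (2020) proposed to work instead from a fixed batch of transitions
$$
\mathcal D=\{(x_i,x_i')\}_{i=1}^n,\qquad x_i\sim p,\quad x_i'\sim T(x_i,\cdot),
$$
where both the kernel $T$ and the probe distribution $p$ are unknown. Their variational power method (VPM) fits the ratio $\tau=\mu/p$ between the stationary distribution $\mu$ and the probe.

Their convergence theorem controls the stationarity residual, which says little about a metastable system. In a double well, the stationary law conditioned on one well has an exponentially small residual and is far from $\mu$. It therefore remains to determine how large the batch must be, and whether a good model for $\tau$ makes it smaller. Their applications raise a third question. VPM treats MCMC kernels, which usually satisfy detailed balance, in the same way as stochastic differential equations, which usually do not. What is lost by ignoring this difference?

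We answer these questions for the equation
$$
dX=b(X)\,dt+\sigma(X)\,dW\quad\text{on }\mathcal X=(\mathbb R/L\mathbb Z)^d,\qquad V=L^d, \tag{1}
$$
observed at unit lag. Large $L$ is the low-temperature regime: a diffusion on the unit torus with noise $\sqrt\varepsilon\,\sigma$, observed at lag $\varepsilon$, rescales to (1) with $L=1/\varepsilon$. We assume bounded, smooth, uniformly elliptic coefficients and a probe comparable to the uniform density. We make no mixing assumption.

Let $\gamma$ bound the uniform distance from $b$ to a reversible drift, and put
$$
R=L\ \ (d=1),\qquad R=\log L\ \ (d=2),\qquad R=1\ \ (d\ge3).
$$
Our main result is that, for $n\ge V^{1+\delta}$ and sufficiently smooth coefficients, the minimax squared error is of order
$$
\min\Big\{1,\ \frac{VR}{n}+V^2\min\Big(\gamma^2,\frac1n\Big)\Big\}. \tag{2}
$$
No logarithmic factors are hidden. The table shows the two extremes of (2), together with the worst-case effect of a ratio model. All entries are truncated at one.

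| | No model for $\tau$ | Bounded model of fixed finite size |
|---|---|---|
| General | $L^{2d}/n$ | $L^{2d}/n$ |
| Reversible | $L^dR/n$ (for $n\ge V^{1+\delta}$) | $L^2/n$ |

The paper makes four contributions. First, we show that the fixed point of VPM, alternating between two batches, attains the rate $V^2/n$ however slowly the diffusion mixes. Second, we construct an estimator that exploits approximate detailed balance. Third, we show that under detailed balance a ratio model removes the dimension from the exponent of $L$. Finally, we prove matching lower bounds. The main one uses a valley that winds through a constant fraction of the torus, along which a force of order $1/V$ changes $\mu$ by a constant.

## 2 Estimation With and Without Detailed Balance

Fix $d\ge1$, $\kappa\ge1$ and an integer $s\ge2d$. The side $L\ge3$ is an integer, and the $n$ pairs are independent.

**Assumption 1 (ellipticity and smoothness).** We have $\sigma\sigma^\top\succeq\kappa^{-1}I$. The entries of $b$ and $\sigma$, and their partial derivatives up to order $s+2$, are bounded by $\kappa$.

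**Assumption 2 (spread-out probe).** The probe density satisfies $\kappa^{-1}\le Vp\le\kappa$.

Both assumptions hold throughout. Positive constants $c,C$ may depend on $d,\kappa,s$ and on the parameters $J,\delta$ below. They never depend on $L$, $n$, $\gamma$ or the particular diffusion.

Write $t(x,y)$ for the unit-time transition density, $Tg(x)=\int t(x,y)g(y)\,dy$, and $\mu f=\int f\,d\mu$. We also write $\mu$ for the stationary density. The diffusion is *reversible* if $\mu(x)t(x,y)=\mu(y)t(y,x)$. It is *$\gamma$-reversible* if $\|b-b^\circ\|_\infty\le\gamma$ for some reversible $(b^\circ,\sigma)$ satisfying Assumption 1. The value $\gamma=\infty$ means no restriction.

Divide $\mathcal X$ into $V$ unit cubes $Q$, called *blocks*. For bounded $f\ne0$, define
$$
\|f\|_*=\sum_Q\mu(Q)\sup_Q|f|,\qquad
\operatorname{Risk}(\hat\mu)=\sup_f\ \mathbb E\min\Big\{1,\frac{|\hat\mu f-\mu f|^2}{\|f\|_*^2}\Big\}.
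$$
If $f$ is the indicator of a union of blocks, this measures *relative* error, however rare the event. The risk dominates the absolute risk
$$
\operatorname{Risk}_{\rm abs}(\hat\mu)=\sup_{|f|\le1}\mathbb E\min\{1,|\hat\mu f-\mu f|^2\}.
$$
Whenever an estimator below is undefined, it returns an arbitrary distribution.

### 2.1 Cyclic Variational Power Iteration

Subdivide the blocks into cubic *cells* of side $h$, where $1/h$ is an integer. Let $\mathcal F$ consist of the functions that are polynomials of degree less than $s$ on each cell. The average numbers of transitions per block and per cell are
$$
N=n/V,\qquad M=Nh^d.
$$
Split the data into batches $I_1,\dots,I_J$ of size $\lfloor n/J\rfloor$. Least-squares regression onto $\mathcal F$ in batch $j$ has the form $\Pi_jg=\sum_{i\in I_j}g(x_i)w_i$, where the functions $w_i\in\mathcal F$ depend only on the starting points. Put
$$
\hat T_jg=\sum_{i\in I_j}g(x_i')\,w_i .
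$$

Given a current estimate $\nu$, the VPM update without its sign constraint is
$$
\hat\tau=\arg\min_{g\in\mathcal F}\ \frac1{2|I_j|}\sum_{i\in I_j}g(x_i)^2-\nu g .
$$
The normal equations give $\hat\tau(x_i)=|I_j|\,\nu w_i$. Hence the reweighted successors $|I_j|^{-1}\sum_{i\in I_j}\hat\tau(x_i)\delta_{x_i'}$ form the measure $\nu\hat T_j$. Our estimator is the signed measure fixed by a full cycle:
$$
\hat\mu=\hat\mu\,\hat T_J\cdots\hat T_1,\qquad \hat\mu1=1. \tag{3}
$$
We compute it by solving this linear system, which has $O(n)$ unknowns. We make no claim about the speed of the iteration itself.

**Theorem 1 (general diffusions).** *The estimator (3) satisfies*
$$
\operatorname{Risk}(\hat\mu)\le C\Big(\frac{V^2}n+\frac V{M^J}+V^2h^{2s}+ne^{-cM}\Big).
$$
*In particular, $J=2$ and $1/h=\lceil N^{1/(2d)}\rceil$ give $\operatorname{Risk}(\hat\mu)\le CV^2/n$.*

The proof is in Appendix B. With a single batch, the same bound gives risk $\epsilon^2$ from $O((V/\epsilon)^{2+d/s})$ transitions.

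### 2.2 Exploiting Detailed Balance

For a reversible diffusion, $\ell=\log t$ satisfies
$$
\log\mu(y)-\log\mu(x)=\ell(x,y)-\ell(y,x).
$$
Local differences of $\log\mu$ can therefore be averaged over many routes between two distant points. This averages out noise, but bias accumulates along the routes. We need an estimate of $\ell$ with very small bias.

Write $x\sim y$ if the blocks of $x$ and $y$ coincide or share a face. For such pairs, $t(x,y)$ lies in a known interval $[c_0,C_0]$ with $c_0>0$. Let $k_h$ be the kernel of the orthogonal projection onto $\mathcal F$ in $L^2(dy)$, and put
$$
\hat t_j(x,y)=\sum_{i\in I_j}w_i(x)\,k_h(x_i',y).
$$
Let $\bar t$ be $\hat t_J$ clipped to $[c_0,C_0]$. For $x\sim y$, define
$$
\hat\ell=\log\bar t-\sum_{a=1}^{J-1}\frac1a\prod_{j=1}^a\Big(1-\frac{\hat t_j}{\bar t}\Big),\qquad
\hat D(x,y)=\hat\ell(x,y)-\hat\ell(y,x). \tag{4}
$$
Choose numbers $\hat\Phi_Q$ with sum zero to minimize
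$$
\sum_{Q,Q'\text{ sharing a face}}\Big(\hat\Phi_{Q'}-\hat\Phi_Q-\iint_{Q\times Q'}\hat D\Big)^2 .
$$
Finally, return the probability density
$$
\hat\mu\propto e^{\hat\Phi},\qquad \hat\Phi(y)=\hat\Phi_Q+\int_Q\hat D(x,y)\,dx\quad(y\in Q). \tag{5}
$$

**Theorem 2 (nearly reversible diffusions).** *Let $d\ge2$, $\delta>0$, $J=\lceil2+4/\delta\rceil$, $s\ge dJ$ and $1/h=\lceil N^{1/(4d)}\rceil$. If $n\ge V^{1+\delta}$ and the diffusion is $\gamma$-reversible, then (5) satisfies*
$$
\operatorname{Risk}(\hat\mu)\le C\big(VR/n+V^2\gamma^2\big).
$$

### 2.3 Using a Ratio Model

Now suppose that $\tau$ belongs to a known finite class $\mathcal W$ of functions with values in $(0,B]$. Under detailed balance, an observed unordered pair $\{x,y\}$ was traversed from $x$ to $y$ with probability $\tau(y)/(\tau(x)+\tau(y))$. The rest of the dynamics cancels.

Among candidates with $n^{-1}\sum_i\tilde\tau(x_i)\ge1/2$, choose
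$$
\hat\tau\in\arg\max_{\tilde\tau}\sum_i\log\frac{\tilde\tau(x_i')}{\tilde\tau(x_i)+\tilde\tau(x_i')},
\qquad\text{and set}\qquad
\hat\mu=\frac{\sum_i\hat\tau(x_i)\delta_{x_i}}{\sum_i\hat\tau(x_i)}. \tag{6}
$$

**Theorem 3 (ratio models).** *If the diffusion is reversible and $\tau\in\mathcal W$, then (6) satisfies*
$$
\operatorname{Risk}_{\rm abs}(\hat\mu)\le C_B\,L^2\log(2|\mathcal W|)/n ,
$$
*where the constant also depends on $B$.*

Theorems 2 and 3 are proved in Appendix C.

## 3 Minimax Analysis

Each upper bound has the optimal dependence on $L$ and $n$.

**Theorem 4 (lower bounds).** *There are constants $L_0,B_0$ with the following property. Let $L\ge L_0$, $n\ge1$ and $\gamma\in[0,\infty]$, and let the probe be uniform. In each case below there are two diffusions with $\sigma=I$, satisfying Assumption 1, such that every estimator has at least the stated absolute risk on one of them.*

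- *(a) Both are $\gamma$-reversible and have $\tau\le B_0$. The risk is $c\min\{1,V^2\gamma^2,V^2/n\}$.*
- *(b) Both are reversible. The risk is $c\min\{1,VR/n\}$.*
- *(c) Both are reversible and have $\tau\le B_0$. The risk is $c\min\{1,L^2/n\}$.*

*Part (a) remains true if the learner chooses the $n$ starting points adaptively and observes each unit-time path in full.*

The proof is in Appendix D. In (a) and (c) the learner may be given the two candidate ratios, which yields the last column of the table in Section 1.

Let $\mathcal R_n(\gamma)$ be the minimax risk over all $\gamma$-reversible diffusions and probes satisfying Assumptions 1 and 2.

**Theorem 5 (minimax rate).** *Let $L\ge L_0$. For every $n\ge1$,*
$$
\mathcal R_n(\infty)\asymp\min\{1,V^2/n\}.
$$
*If $\delta>0$, $s\ge d\lceil2+4/\delta\rceil$ and $n\ge V^{1+\delta}$, then $\mathcal R_n(\gamma)$ is of order (2), uniformly in $\gamma\in[0,\infty]$. Both statements also hold for the absolute risk.*

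*Proof.* For the upper bound, use Theorem 1 if $d=1$ or $\gamma\ge n^{-1/2}$, and Theorem 2 otherwise. For the lower bound, take the larger of Theorem 4(a) and 4(b). ∎

Thus, for general diffusions, a fixed batch from an unknown probe is as good in the worst case as any adaptive simulation scheme. The benefit of detailed balance is large but fragile. For $d\ge3$ it is a factor of $V$, which begins to erode at $\gamma\asymp(Vn)^{-1/2}$ and has disappeared at $\gamma\asymp n^{-1/2}$.

Two facts explain why mixing plays no role in Theorem 1. Solutions of the Poisson equation can be exponentially large, but their local increments are bounded once multiplied by the local stationary mass (Lemma 1). Also, the stochastic error of (3) is a ratio of two determinants, each affine in the contribution of every transition, so their second moments can be bounded directly (Lemma 4).

## 4 Related Work

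Stationary ratios were used for off-policy evaluation by Liu et al. (2018) and Nachum et al. (2019). Wen et al. (2020) formulated the general batch problem. Recently, van der Laan and Kallus (2026) obtained finite-sample guarantees from realizability of the ratio, without a completeness assumption. Their analysis rests on contraction of the underlying recursion. In our class the rate of relaxation to stationarity can be exponentially small in $L$.

Entrywise perturbation theory for finite chains is the closest antecedent of Theorem 1. O'Cinneide (1993) and Thiede et al. (2015) showed that stationary probabilities can be well conditioned despite slow mixing. Lemma 1 is a continuous-state counterpart of the latter bound, proved by the splitting method of Nummelin (1978). Cheng and Weare (2024) bounded the asymptotic relative variance of least-squares temporal difference learning for first-passage quantities by the cube of the number of states, under local connectivity assumptions. Dinner et al. (2020) analyzed stratified sampling at low temperature when the target density is known up to normalization. Our results concern unknown continuous dynamics, hold at finite sample size, and have matching lower bounds.

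Detailed balance is routinely imposed on Markov state models (Trendelkamp-Schroer et al., 2015). Bressan et al. (2018) separated reversible from general finite chains in a query model, with bounds that depend on the mixing time. Learning free energies from the asymmetry of short transitions is proposed in *Active Learning of Macromolecular Free-Energy Landscapes* (arXiv:2612.46449). The likelihood in (6) is that of Bradley and Terry (1952), and is related to the logistic form of Bennett's method (Shirts et al., 2003). Graph resistance governs estimation from pairwise comparisons (Hendrickx et al., 2019), and it is the source of our factor $R$.

Several proof devices are borrowed. The correction (4) is in the spirit of higher-order debiasing (Robins et al., 2008). Orthogonality of principal minors is used for random matrices by Bordenave et al. (2022). Inequality (20) is of the type proved by Bogachev et al. (2018). The path in Lemma 6 is a lattice analogue of Osgood's (1903) curve of positive area.

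## 5 Conclusion

For smooth elliptic diffusions on a torus, observed from a spread-out probe, the worst-case cost of batch stationary distribution estimation is polynomial in the size of the domain, although mixing can be exponentially slow. The cost is quadratic in the volume in general. It is nearly linear under detailed balance when $d\ge2$, and quadratic in the diameter when detailed balance is combined with a bounded finite ratio model.

Our constants may grow rapidly with $d$. We have not determined the reversible rate in the window $V<n<V^{1+\delta}$, or the least smoothness needed for (2).

# Appendix

## A Stability of the Stationary Distribution

### A.1 Heat Kernel Bounds

Extend the coefficients periodically to $\mathbb R^d$. For bounded drift and Hölder, uniformly elliptic noise, Theorem 1.2 of Menozzi et al. (2021) gives the following bounds on the transition density at times $0<u\le1$:
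$$
\begin{gathered}
c\,u^{-d/2}e^{-C|x-y|^2/u}\le t_u(x,y)\le Cu^{-d/2}e^{-c|x-y|^2/u},\\
|\nabla_xt_u(x,y)|\le Cu^{-(d+1)/2}e^{-c|x-y|^2/u}.
\end{gathered}\tag{7}
$$
We use three consequences.

First, interior Schauder estimates (Friedman, 1964, Chapter 3) bound the derivatives of a solution of a parabolic equation by its supremum on a surrounding cylinder. Applied to the backward and forward equations under Assumption 1, they give
$$
|\nabla_x^jt(x,y)|+|\nabla_y^jt(x,y)|\le Ce^{-c|x-y|^2}\qquad(j\le s). \tag{8}
$$

Second, suppose $(b^\circ,\sigma)$ also satisfies Assumption 1 and $\|b-b^\circ\|_\infty\le\gamma$. Duhamel's formula
$$
(t-t^\circ)(x,y)=\int_0^1\!\!\int t_u(x,z)\,(b-b^\circ)(z)\cdot\nabla_zt^\circ_{1-u}(z,y)\,dz\,du
$$
and (7) give
$$
|t-t^\circ|(x,y)\le C\gamma e^{-c|x-y|^2}. \tag{9}
$$

Third, put $P=T^J$. Gaussian convolution gives $t_J(x,z)\le C_Je^{-c|x-z|^2/J}$ and $t_{qJ}(y,z)\ge c_{qJ}e^{-C|y-z|^2/(qJ)}$, with the exponent constants of (7). Use $|y-z|^2\le2|x-z|^2+2|x-y|^2$ and take a sufficiently large constant integer $q\ge2$. For some constant $H\ge1$,
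$$
P(x,\cdot)\le H\,P^q(y,\cdot)\qquad(x\sim y). \tag{10}
$$

Summing over periods transfers (7)–(10) to the torus, where $|x-y|$ now denotes the torus distance. Since $t$ is continuous and positive, Doeblin's theorem shows that $\mu$ is unique. It also shows that, for bounded $f$, the equation $g-Pg=f-\mu f$ has a bounded solution $Zf$, unique up to a constant.

### A.2 The Poisson Equation

Let $m(x)$ be the $\mu$-mass of the block containing $x$. For a function $g$ and a signed kernel $A$, define
$$
[g]=\sup_{x\sim y}m(x)|g(x)-g(y)|,\qquad
\|A\|_\theta=\sup_x\int e^{\theta|x-y|}\,|A|(x,dy).
$$
The second norm is submultiplicative.

Stationarity and (7) give $\mu(y)\ge c\,m(x)$ for $x\sim y$, and hence $m(y)\ge c\,m(x)$. Chaining through neighboring blocks gives a constant $\theta$ such that
$$
\frac{m(x)}{m(y)}\le Ce^{\theta|x-y|},\qquad
m(x)|g(y)-g(x)|\le Ce^{\theta|x-y|}[g]. \tag{11}
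$$
Gaussian decay absorbs these exponential factors, so
$$
c\,m\le\mu\le Cm,\qquad [f]\le C\|f\|_*,\qquad
\|Tf\|_*\le C\!\int m|f|\,dx\le C\|f\|_*. \tag{12}
$$
If $A1=0$, subtracting $g(x)$ inside $Ag(x)$ and using (11) gives
$$
\sup_x m(x)|Ag(x)|\le C\|A\|_\theta[g],\qquad
\|Ag\|_*\le CV\|A\|_\theta[g]. \tag{13}
$$

**Lemma 1.** *For every bounded $f$, $[Zf]\le C\|f\|_*$.*

*Proof.* Fix $x\sim y$. Let $Q$ be the block of $x$, and put $\nu=P(x,\cdot)$ and $\nu'=P(y,\cdot)$. Normalize $g=Zf$ so that $\nu g=0$. Define
$$
W=\tfrac12(P^{q-1}+P^q),\qquad W_0(z,\cdot)=W(z,\cdot)-\frac{1_Q(z)}{2H}\,\nu .
$$
By (10), $W_0\ge0$ and
$$
\nu'\le H\nu P^{q-1}\le2H\nu W\le2H(\nu W_0+\nu).
$$
Stationarity reads $\mu=\mu W_0+m(x)\nu/(2H)$. Iterating it gives $\sum_{k\ge0}\nu W_0^k\le2H\mu/m(x)$, and therefore
$$
\sum_{k\ge0}\nu'W_0^k\le8H^2\mu/m(x).
$$
In particular $\nu'W_0^k1\to0$.

Let $F=g-Wg$. Telescoping the Poisson equation shows that $\mu|F|\le2q\,\mu|f|$. Since $\nu g=0$, we have $g=F+W_0g$. Hence
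$$
|Pg(y)-Pg(x)|=|\nu'g|=\Big|\sum_k\nu'W_0^kF\Big|\le\frac{16qH^2\mu|f|}{m(x)}.
$$
Now use $g=f-\mu f+Pg$, the bound $\mu|f|\le\|f\|_*$, and (12). ∎

**Lemma 2.** *Let $S$ be a signed kernel with $S1=1$, and put $\eta=\|S-P\|_\theta$. Suppose $V\eta\le c$. For every bounded $f$, the equation $g-Sg=f-\rho$ has a solution with $g$ bounded. The number $\rho$ is unique, $g$ is unique up to a constant, and*
$$
[g]\le C\|f\|_*,\qquad |\rho-\mu f|\le CV\eta\|f\|_*.
$$

*Proof.* The equation is equivalent to
$$
\rho=\mu\big(f+(S-P)g\big),\qquad g=Zf+Z(S-P)g\quad\text{modulo constants}.
$$
Bounded functions modulo constants form a Banach space under $[\cdot]$. By Lemma 1 and (13), $Z(S-P)$ has norm at most $CV\eta\le1/2$ on this space. This gives existence, uniqueness and the bound on $g$. The bound on $\rho$ follows from (13). ∎

Apply Lemma 2 with $J=1$ and $S=T^\circ$. Then $\rho=\mu^\circ f$, and (9) gives
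$$
|\mu^\circ f-\mu f|\le CV\gamma\|f\|_*\qquad\text{if }\ \|b-b^\circ\|_\infty\le\gamma\le c/V. \tag{14}
$$
Neither diffusion needs to be reversible here. Taking $f=1_Q$ and decreasing $c$, we see that $\mu^\circ(Q)/\mu(Q)\in[1/2,2]$ for all blocks.

## B Convergence Analysis of the Power Method

**Lemma 3 (design).** *Suppose $M\ge C$. With probability at least $1-Cne^{-cM}$, every cell contains at most $CM$ starting points, and every $w_i$ is supported on the cell of $x_i$ with $|w_i|\le C/M$.*

*Proof.* Transport an orthonormal polynomial basis of the unit cube to each cell, and call it $\varphi$. For a given batch and cell, the Gram matrix $G=\sum_i\varphi(x_i)\varphi(x_i)^\top$ has expectation between $cMI$ and $CMI$. Bernstein's inequality, applied to its boundedly many entries and to the cell count, gives $G\succeq cMI$ and a count at most $CM$, except with probability $Ce^{-cM}$. There are at most $n$ cells, and $w_i=\varphi^\top G^{-1}\varphi(x_i)$ on the cell of $x_i$. ∎

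In this appendix and in C.1, we condition on starting points with these properties. Then $\int|w_i|\le C/N$ and $\int w_i^2\le C/(NM)$. Each $\Pi_j$ acts cell by cell, is bounded in the supremum norm, and reproduces $\mathcal F$. Taylor's theorem and (8) give
$$
|(I-\Pi_j)\,t(\cdot,y)|(x)\le Ch^se^{-c|x-y|^2}. \tag{15}
$$
Both $T$ and $\Pi_j$ are bounded for $\|\cdot\|_*$. They are also bounded for $[\cdot]$, by (13) applied to $T-I$ and $\Pi_j-I$.

**Lemma 4 (determinants).** *Let $\Xi$ be a random square matrix and $\zeta$ a random vector such that the rows $(\zeta_k,\Xi_{k\cdot})$ are independent and centered. Let $a$ be a deterministic vector and $\alpha>0$. Suppose*
$$
\mathbb E\zeta_k^2\le1,\qquad |a_i|\le\alpha,\qquad \max\{\alpha^2,\mathbb E\Xi_{ki}^2\}\le\Sigma_{ki}/4 .
$$
*If all column sums of $\Sigma$ are at most $1/e$ and $\Gamma=\sum_{r\ge1}e^r\operatorname{tr}(\Sigma^r)/r\le1$, then*
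$$
\mathbb E(\det(I-\Xi)-1)^2\le2\Gamma,\qquad
\mathbb E\big(a^\top\operatorname{adj}(I-\Xi)\,\zeta\big)^2\le2\Gamma .
$$

*Proof.* Expand $\det(I-\Xi)=\sum_A(-1)^{|A|}\det\Xi_{AA}$ over index sets $A$. Distinct terms are orthogonal, because their product is linear in some centered row. By Hadamard's inequality and independence,
$$
\mathbb E(\det\Xi_{AA})^2\le F(A):=\prod_{k\in A}\sum_{i\in A}\Sigma_{ki}.
$$

Next,
$$
a^\top\operatorname{adj}(I-\Xi)\,\zeta=-\det\begin{pmatrix}0&a^\top/\alpha\\ \alpha\zeta&I-\Xi\end{pmatrix}.
$$
Expand over the set $A$ of rows in which the random part is chosen. The terms are again orthogonal, and the term $A=\varnothing$ vanishes. By Hadamard's inequality, each other term has second moment at most
$$
|A|\prod_{k\in A}\Big(\alpha^2+\tfrac14\sum_{i\in A}\Sigma_{ki}\Big)\le|A|\,2^{-|A|}F(A)\le F(A).
$$

It remains to bound $\sum_{A\ne\varnothing}F(A)$. The number $F(A)$ is the sum, over maps $\phi:A\to A$, of the weights $\prod_k\Sigma_{k,\phi(k)}$. Each connected component of such a map is a directed cycle with trees directed toward it.

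Let $y_r(i)$ be the total weight of trees of depth at most $r$ rooted at $i$. Then $y_0=1$, and by induction
$$
y_{r+1}(i)\le\prod_k\big(1+\Sigma_{ki}y_r(k)\big)\le e .
$$
Cycles of length $r$ have total weight at most $\operatorname{tr}(\Sigma^r)/r$. So connected components have total weight at most $\Gamma$. Dropping the requirement that components be disjoint gives $\sum_{A\ne\varnothing}F(A)\le e^\Gamma-1\le2\Gamma$. ∎

**Proof of Theorem 1.** Since the risk is at most one, we may assume that the expression in parentheses in the theorem is below a small constant. In particular, $M$ is large.

*Step 1: a forced system.* Let $S=\Pi_JT\cdots\Pi_1T$. Telescoping and (15) give $\|S-P\|_\theta\le Ch^s$, so Lemma 2 applies. For a vector $u$, consider
$$
g_j=\Pi_jTg_{j-1}+\sum_{i\in I_j}\frac{u_i}{m(x_i)}\,w_i\quad(1\le j\le J),\qquad g_0-g_J=f-\rho. \tag{16}
$$
By Lemma 2, this system determines $\rho$, and it determines $\mathbf g=(g_0,\dots,g_J)$ up to a common constant. Both depend linearly on $(f,u)$.

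Let $(\mathbf g^f,\bar\rho)$ be the solution for $u=0$. Then
$$
[g_j^f]\le C\|f\|_*,\qquad |\bar\rho-\mu f|\le CVh^s\|f\|_*. \tag{17}
$$

For $i\in I_l$, let $(\mathbf g^i,a_i)$ be the solution when $f=0$ and $u$ is the $i$-th unit vector. With congruences taken modulo $J$, put
$$
\tilde g_j=g_j^i-1\{j\equiv l\}\,w_i/m(x_i).
$$
Substitution in (16) gives
$$
\tilde g_j=\Pi_jT\tilde g_{j-1}+1\{j\equiv l+1\}\,\Pi_jTw_i/m(x_i),\qquad \tilde g_0-\tilde g_J=-a_i .
$$
By (12), $\|Tw_i\|_*\le Cm(x_i)/N$. Thus $\tilde g_0-S\tilde g_0=v-a_i$ for a function $v$ with $\|v\|_*\le C/N$. Lemma 2 and the recursion give
$$
|a_i|\le C/N,\qquad [\tilde g_j]\le C/N. \tag{18}
$$

*Step 2: the empirical equation.* For $k\in I_j$, define
$$
\xi_k(\mathbf g)=m(x_k)\big(g_{j-1}(x_k')-Tg_{j-1}(x_k)\big).
$$
If $u_k=\xi_k(\mathbf g)$ for all $k$, the recursion in (16) becomes $g_j=\hat T_jg_{j-1}$. Put $\hat S=\hat T_J\cdots\hat T_1$. Solutions of $g-\hat Sg=f-\rho$, modulo constants, therefore correspond to solutions of
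$$
u=\zeta+\Xi u,\qquad \zeta_k=\xi_k(\mathbf g^f),\quad \Xi_{ki}=\xi_k(\mathbf g^i),
$$
with $\rho=\bar\rho+a^\top u$.

Suppose $\det(I-\Xi)\ne0$. Then $\rho$ exists and is unique for every $f$. The linear functional $f\mapsto\rho$ sends $1$ to $1$ and every $g-\hat Sg$ to zero, so it solves (3). Applying any solution of (3) to $g-\hat Sg=f-\rho$ shows that there is no other. Hence
$$
\hat\mu f=\bar\rho+\frac{a^\top\operatorname{adj}(I-\Xi)\,\zeta}{\det(I-\Xi)}. \tag{19}
$$

*Step 3: second moments.* Given the starting points, the rows $(\zeta_k,\Xi_{k\cdot})$ are independent and centered. By (7) and (11), $m(x_k)^2\operatorname{Var}g(x_k')\le C[g]^2$ for every fixed $g$. Also
$$
\frac{m(x_k)^2}{m(x_i)^2}\,T(w_i^2)(x_k)\le\frac{Ce^{-|x_k-x_i|}}{NM}.
$$
Let $\Lambda_{ki}=e^{-|x_k-x_i|}/(NM)$ if the batch of $k$ follows that of $i$ cyclically, and $\Lambda_{ki}=0$ otherwise. By (17) and (18),
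$$
\mathbb E\zeta_k^2\le C\|f\|_*^2,\qquad \mathbb E\Xi_{ki}^2\le C(N^{-2}+\Lambda_{ki}).
$$

Rescale $f$ so that $\mathbb E\zeta_k^2\le1$. In Lemma 4, take $\alpha=C/N$ and $\Sigma=C_1(N^{-2}\mathbf 1\mathbf 1^\top+\Lambda)$ with $C_1$ large. Each block contains at most $CN$ starting points, so the column sums of $\Lambda$ are at most $C/M$. Those of $\Sigma$ are at most
$$
\beta=C(V^2/n+1/M)\le1/(2e).
$$

The cyclic structure gives $\operatorname{tr}\Lambda^r=0$ for $r<J$. For $r\ge J$,
$$
\operatorname{tr}\Lambda^r\le(NM)^{-1}\,\mathbf 1^\top\Lambda^{r-1}\mathbf 1\le V(C/M)^r .
$$
The terms of $\operatorname{tr}\Sigma^r$ containing a factor $\mathbf 1\mathbf 1^\top$ contribute at most
$$
rC_1N^{-2}\,\mathbf 1^\top\Sigma^{r-1}\mathbf 1\le rC_1(V^2/n)\beta^{r-1}.
$$
Therefore $\Gamma\le C(V^2/n+V/M^J)$.

By Lemma 4, the denominator in (19) is at least $1/2$ except with probability $8\Gamma$. Undoing the rescaling, the numerator has second moment at most $C\Gamma\|f\|_*^2$. Together with (17) and Lemma 3, this proves the first claim.

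For the second claim we may assume $n\ge V^2$, so that $N^2\ge n$. The stated choice gives $M\asymp\sqrt N$, $V/M^2\asymp V^2/n$ and $h^{2s}\le N^{-2}\le1/n$. Finally, $M\ge cn^{1/4}$ gives $ne^{-cM}\le C/n$. ∎

## C Analysis Under Detailed Balance

### C.1 Proof of Theorem 2

We may assume that $R/N+V^2\gamma^2$ is below a small constant. We have $V\le N^{1/\delta}$, $M\asymp N^{3/4}$ and $h^s\le N^{-J/4}$. The event in Lemma 3 thus fails with probability at most $C/N$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable given the starting points.

**Lemma 5.** *Let $q\ge2$, and let $Q,Q'$ be equal blocks or blocks sharing a face.*

1. *For any two cells in $Q$ and $Q'$, the supremum of $|\hat\ell-\ell|$ on their product has $L^q$ norm at most $C_qN^{-1/4}$.*
2. *On $Q\times Q'$, $|\mathbb E\hat\ell-\ell|\le CN^{-J/4}$.*
3. *For deterministic $|g|\le1$, $\big\|\iint_{Q\times Q'}g\,(\hat\ell-\ell)\big\|_q\le C_qN^{-1/2}$.*

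*Proof.* The mean of $\hat t_j$ is obtained by projecting $t$ in each variable. Both projections are bounded in the supremum norm, so (8) gives $|\mathbb E\hat t_j-t|\le Ch^s$.

At a fixed point, $\hat t_j$ is a sum of at most $CM$ independent terms. Each is bounded by $C/(Mh^d)\le CN^{-1/2}$ and is nonzero with probability at most $Ch^d$. Rosenthal's inequality gives $\|\hat t_j-\mathbb E\hat t_j\|_q\le C_qN^{-1/4}$.

On a product of cells this difference is a polynomial of bounded degree, so its supremum is controlled by boundedly many values. Hence $Y=\max_j\sup|\hat t_j-t|$, with the supremum over this product, satisfies $\|Y\|_q\le C_qN^{-1/4}$ for every $q$.

Since $t,\bar t\in[c_0,C_0]$ and $|\bar t-t|\le Y$, expanding (4) gives
$$
\Big|\hat\ell-\ell-\frac{\hat t_1-t}{t}\Big|\le C(Y^2+Y^J).
$$
This proves part 1. It also reduces part 3 to bounding $\iint(g/t)(\hat t_1-\mathbb E\hat t_1)$. That is a sum of at most $CN$ independent centered terms, each bounded by $C/N$, which proves part 3.

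For part 2, independence of the batches and Taylor's theorem give
$$
\mathbb E[\hat\ell\mid\bar t]=\log\bar t-\sum_{a=1}^{J-1}\frac{(1-t/\bar t)^a}{a}+O(h^s)
=\ell+O\big(|t-\bar t|^J+h^s\big).
$$
Take expectations. ∎

Let $\mu^\circ$ and $\ell^\circ$ belong to the reversible diffusion $(b^\circ,\sigma)$. By (9), $|\ell-\ell^\circ|\le C\gamma$ on pairs $x\sim y$. Let $\Phi$ be $\log\mu^\circ$, shifted so that its block averages $\Phi_Q$ sum to zero. By detailed balance, for $y\in Q$,
$$
\hat\Phi(y)-\Phi(y)=\Delta_Q+\varepsilon(y),
$$
where $\Delta_Q=\hat\Phi_Q-\Phi_Q$ and
$$
\varepsilon(y)=\int_Q\big[(\hat\ell-\ell^\circ)(x,y)-(\hat\ell-\ell^\circ)(y,x)\big]\,dx .
$$

Let $\partial$ be the edge–vertex incidence matrix of the block graph, and let $\mathcal L=\partial^\top\partial$. The normal equations show that $\Delta_Q$ is the inner product of $v=\partial\mathcal L^+1_Q$ with the vector of errors in the edge estimates $\iint\hat D$. Fourier diagonalization on the discrete torus gives
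$$
\sum_ev_e^2=\mathcal L^+_{QQ}\le\frac CV\sum_{0<|k|_\infty\le L/2}\frac{L^2}{|k|^2}\le CR .
$$
In particular $\sum_e|v_e|\le CV$. Lemma 5(2) now gives
$$
|\mathbb E\Delta_Q|\le CV(N^{-J/4}+\gamma)\le C(N^{-1/2}+V\gamma).
$$

Group the terms of $\Delta_Q$ by the block containing the first argument of $\hat\ell$. Each group depends only on transitions starting in that block, so the groups are conditionally independent. Lemma 5(3) and the Marcinkiewicz–Zygmund inequality give
$$
\|\Delta_Q-\mathbb E\Delta_Q\|_q\le C_q\sqrt{R/N}\le C_qN^{-1/4}.
$$
The last step uses $d\ge2$ and $N\ge V^\delta$.

Let $\mathcal E$ be the event that all $|\Delta_Q|$ and all $|\varepsilon(y)|$ are at most one. There are at most $Cn\le CN^{1+1/\delta}$ blocks and relevant cell pairs. Markov's inequality with a large fixed $q$, Lemma 5(1) and a union bound give $\mathbb P(\mathcal E^c)\le C/N$.

On $\mathcal E$ we have $|e^{\Delta_Q+\varepsilon}-1-\varepsilon|\le C(|\Delta_Q|+\varepsilon^2)$. By parts 1 and 3 of Lemma 5, every bounded deterministic $g$ therefore satisfies
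$$
\Big\|1_{\mathcal E}\int_Qg\,(e^{\hat\Phi-\Phi}-1)\,dy\Big\|_2\le C\big(\sqrt{R/N}+V\gamma\big)\sup_Q|g| .
$$
Finally,
$$
\hat\mu f-\mu^\circ f=\frac{\int(f-\mu^\circ f)(e^{\hat\Phi-\Phi}-1)\,d\mu^\circ}{\int e^{\hat\Phi-\Phi}\,d\mu^\circ},
$$
and the denominator is at least $e^{-2}$ on $\mathcal E$. By (12) and (14), $\mu^\circ\le Cm$. Summing the preceding bound over blocks controls the numerator by $C(\sqrt{R/N}+V\gamma)\|f\|_*$. Inequality (14) then replaces $\mu^\circ f$ by $\mu f$. ∎

### C.2 Proof of Theorem 3

Constants in this proof may depend on $B$. Put $\lambda=\log(2|\mathcal W|)/n$ and fix $|f|\le1$. By Hoeffding's inequality, the largest deviation of the empirical means of $\tilde\tau$ and $\tilde\tau f$ from their expectations, over $\tilde\tau\in\mathcal W$, has second moment at most $C\lambda$. Outside an event of probability $C\lambda$, the true ratio is therefore eligible in (6), and every eligible candidate has $\mathbb E_p\tilde\tau\ge1/4$.

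Let $F(x,y)=p(x)t(x,y)$, and define
$$
\pi_{\tilde\tau}(x,y)=\frac{\tilde\tau(y)}{\tilde\tau(x)+\tilde\tau(y)},\qquad
F_{\tilde\tau}(x,y)=\big(F(x,y)+F(y,x)\big)\,\pi_{\tilde\tau}(x,y).
$$
Each $F_{\tilde\tau}$ is a probability density, and detailed balance gives $F_\tau=F$. Thus (6) maximizes a likelihood.

Put $\mathsf H^2(\tilde\tau)=\iint(\sqrt{F_{\tilde\tau}}-\sqrt F)^2$. By Markov's inequality for the square root of the likelihood ratio, $\tilde\tau$ has likelihood at least that of $\tau$ with probability at most $e^{-n\mathsf H^2(\tilde\tau)/2}$. A union bound and integration give
$$
\mathbb E\big[\mathsf H^2(\hat\tau);\ \tau\text{ eligible}\big]\le C\lambda .
$$

Fix a candidate. Put $\psi=\log(\tilde\tau/\tau)$ and $D(x,y)=\min\{1,|\psi(x)-\psi(y)|\}$. If $y-x\in[0,1]^d$, then $F(x,y)$ and $F(y,x)$ are both of order $1/V$, so $\pi_\tau(x,y)\in[c,1-c]$. The log-odds of $\pi_{\tilde\tau}$ and $\pi_\tau$ differ by $\psi(y)-\psi(x)$. Hence, for independent $X$ uniform on $\mathcal X$ and $Y$ uniform on $[0,1]^d$,
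$$
\mathbb E\,D(X,X+Y)^2\le C\mathsf H^2(\tilde\tau).
$$
The points $X$ and $X+LY$ are independent and uniform on $\mathcal X$. The triangle inequality along $X,X+Y,\dots,X+LY$, followed by Assumption 2, gives
$$
\iint D(x,y)^2\,p(x)p(y)\,dx\,dy\le CL^2\mathsf H^2(\tilde\tau).
$$

Since $|\tilde\tau(x)\tau(y)-\tau(x)\tilde\tau(y)|\le B^2D(x,y)$, a candidate with $\mathbb E_p\tilde\tau\ge1/4$ satisfies
$$
\Big|\frac{\mathbb E_p[\tilde\tau f]}{\mathbb E_p\tilde\tau}-\mu f\Big|\le4B^2\iint D(x,y)\,p(x)p(y)\,dx\,dy\le CL\,\mathsf H(\tilde\tau).
$$
Apply this to $\hat\tau$ and add the deviations of the empirical means. ∎

## D Lower Bounds

Throughout, $\sigma=I$ and $p$ is uniform. A smooth positive density $\nu$ is stationary and reversible for the drift $\frac12\nabla\log\nu$. Fix a smooth probability density $\omega$ supported in the unit ball.

We use the following form of Le Cam's two-point method. Suppose that the data laws of two models have Kullback–Leibler divergence at most one. Suppose also that two sets $A,A'$ have $\mu_0$-mass at least $c$, and that
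$$
\log\frac{\mu_1(A')}{\mu_1(A)}-\log\frac{\mu_0(A')}{\mu_0(A)}\ge c\epsilon,\qquad \epsilon\le1 .
$$
Then $\mu_0$ and $\mu_1$ differ by at least $c'\epsilon$ on one of the two sets. Every estimator therefore has absolute risk at least $c''\epsilon^2$ in one of the models.

By Girsanov's theorem, one unit-time path contributes divergence $\frac12\mathbb E\int_0^1|b_1-b_0|^2(X_u)\,du$. For adaptive starting points, the chain rule bounds the total by $\frac n2\|b_1-b_0\|_\infty^2$. For uniform starting points, (7) shows that $X_u$ has density at most $C/V$, so the total is at most $\frac{Cn}V\int|b_1-b_0|^2$.

### D.1 A Winding Valley

We need a path that fills a constant fraction of the torus, while portions far apart along the path remain separated in space.

**Lemma 6.** *There are $\beta\ge1$ and $c>0$, depending only on $d$, such that for all large $L$ there is a nearest-neighbor path $z_1,\dots,z_K$ in $\mathbb Z^d\cap[0,L/2]^d$ with*
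$$
K\ge cV,\qquad |i-i'|\le|z_i-z_{i'}|_1^\beta\quad\text{for all }i,i'.
$$

*Proof.* We build paths that run from $0$ to the opposite corner $v$ of a box $\prod_j[0,v_j]$ and stay in that box. At stage zero the path is a single point.

At stage $k$, let $j=1+(k\bmod d)$ and $G_k=\lceil2^{1+k/(2d)}\rceil$. Make a second copy of the path, translated by $(v_j+2G_k)e_j$. Join the two copies by a connector with three legs:

1. From $v$, take $G_k$ steps along $e_j$.
2. Decrease the other coordinates to zero, one step at a time.
3. Take $G_k$ further steps along $e_j$.

The new path is self-avoiding, and the side $v_j$ becomes $2v_j+2G_k$. After $k$ stages every side is at most
$$
\sum_{l<k}2G_l\,2^{(k-l)/d}\le C2^{k/d}.
$$
So the path has between $2^k$ and $C2^k$ points. Choose $\beta$ such that $G_k^\beta\ge C2^{k+1}$ for all $k$.

We verify the inequality by induction. It holds within either copy. It holds within the connector, which is monotone in each coordinate. For a point of the first copy and a point of the first leg, both the $\ell^1$ distance and the index difference add through the corner $v$, so $x^\beta+y^\beta\le(x+y)^\beta$ applies. The same is true for the last leg and the second copy. Every remaining pair differs by at least $G_k$ in coordinate $j$, while its index difference is at most $G_k^\beta$.

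Stop at the largest $k$ for which the bound $C2^{k/d}$ on the sides is at most $L/2$. ∎

**Proof of Theorem 4(a).** Let $r(x)$ be the distance from $x$ to $\{z_1,\dots,z_K\}$, and let $i(x)$ be the least index of a nearest point. For constants $\lambda$ and $r_0$, define
$$
U=\lambda\,r*\omega,\qquad \phi=(i(\cdot)/K)*\omega,\qquad \chi=1\{r\le r_0+1\}*\omega .
$$
Since $r$ is 1-Lipschitz, we can fix $\lambda>0$ so that the derivatives of $U$ of orders $1,\dots,s+3$ are at most one. We choose $r_0$ later, and display any dependence on it.

The path points nearest to any two points of the unit ball around $x$ are within distance $2r(x)+4$ of each other. The path lies in $[0,L/2]^d$, where torus and Euclidean distances agree. Lemma 6 therefore gives
$$
|\nabla^j\phi(x)|\le C(1+r(x))^\beta/V\qquad(1\le j\le s+3).
$$
It also gives $|\phi-i/K|\le C/V$ on the block $Q_i=z_i+[0,1)^d$.

For $0<\epsilon\le1$, the two drifts are
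$$
b_0=-\tfrac12\nabla U,\qquad b_1=b_0+\tfrac\epsilon2\,\chi\nabla\phi .
$$
Their difference and its derivatives up to order $s+2$ are at most $C_{r_0}\epsilon/V$. Both satisfy Assumption 1 when $\epsilon\le c_{r_0}$.

The first drift is reversible, with $\mu_0\propto e^{-U}$. Since $K\ge cV$, we have $\mu_0\le Ce^{-\lambda r}/V$ everywhere, and $\mu_0\ge c/V$ on the valley $\Omega=\bigcup_iQ_i$. For $\epsilon\le c_{r_0}$, (14) and (12) give $c\le\mu_1/\mu_0\le C$. In particular, both ratios to the probe are bounded by a constant $B_0$.

We compare $\mu_1$ with the explicit density $\nu\propto e^{-U+\epsilon\phi}$, which is stationary for $b_\nu=b_0+\frac\epsilon2\nabla\phi$. Let $\psi=\log(\nu/\mu_1)$, so that $|\psi|\le C$. Let $\mathcal A_1$ and $\mathcal A_\nu$ be the two generators. Stationarity gives
$$
0=\int\mathcal A_1e^\psi\,d\mu_1=\int\big(\mathcal A_1\psi+\tfrac12|\nabla\psi|^2\big)d\nu,\qquad 0=\int\mathcal A_\nu\psi\,d\nu .
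$$
Subtracting and applying Cauchy–Schwarz yields
$$
\int|\nabla\psi|^2d\nu\le4\int|b_\nu-b_1|^2d\nu=\epsilon^2\int(1-\chi)^2|\nabla\phi|^2d\nu . \tag{20}
$$

The last integrand vanishes where $r\le r_0$. Put
$$
\eta^2=\sup_{u\ge r_0}(1+u)^{2\beta}e^{-\lambda u},
$$
which tends to zero as $r_0\to\infty$. The right side of (20) is at most $C\epsilon^2\eta^2/V^2$. Since $\nu\ge c/V$ on $\Omega$,
$$
\int_\Omega|\nabla\psi|\,dx\le CV\int|\nabla\psi|\,d\nu\le C\epsilon\eta .
$$

Let $\bar\psi$ be the average of $\psi$ on $Q_1$. Apply the $L^1$ Poincaré inequality to consecutive pairs $Q_j\cup Q_{j+1}$ and sum along the path. This gives $\int_{Q_i}|\psi-\bar\psi|\,dx\le C\epsilon\eta$ for every $i$. As $\psi$ is bounded and $\nu\asymp1/V$ on $\Omega$,
$$
\mu_1(Q_i)=e^{-\bar\psi}\,\nu(Q_i)\,\big(1+O(\epsilon\eta)\big)\qquad\text{uniformly in }i .
$$

Let $A$ and $A'$ be the unions of the first and last $\lfloor K/4\rfloor$ blocks of the path. Both have $\mu_0$-mass at least $c$, and
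$$
\log\frac{\mu_1(A')}{\mu_1(A)}-\log\frac{\mu_0(A')}{\mu_0(A)}\ge\epsilon\Big(\frac12-\frac CV-C\eta\Big).
$$
Fix $r_0$ and $L_0$ so that the right side is at least $\epsilon/4$.

If $\gamma=0$ there is nothing to prove. Otherwise take $\epsilon=c\min\{1,V\gamma,V/\sqrt n\}$ with $c$ small. Then $\|b_1-b_0\|_\infty\le\min\{\gamma,n^{-1/2}\}$. Both diffusions are $\gamma$-reversible, and the divergence is at most one even for adaptive starting points. The two-point method completes the proof. ∎

### D.2 Reversible Pairs

For the remaining parts, take $\mu_0\propto e^{-U}$ and $\mu_1\propto e^{-U+\epsilon\phi}$ with their reversible drifts. The divergence is at most $Cn\epsilon^2V^{-1}\int|\nabla\phi|^2$. In both constructions $\phi$ has bounded derivatives, so Assumption 1 holds for small $\epsilon$.

**Proof of Theorem 4(b).** Let $z=\lfloor L/2\rfloor e_1$ and $U=\lambda\operatorname{dist}(\cdot,\{0,z\})*\omega$. Then $\int e^{-U}\le C$. The blocks $A'$ at $0$ and $A$ at $z$ therefore have $\mu_0$-mass at least $c$.

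Put $r_1=\sqrt d+1$. Let $\phi=\phi_0*\omega$, where the radial function $\phi_0$ equals one on $|x|\le r_1$ and then decreases to zero as follows:

- for $d=1$, linearly in $|x|$, vanishing from $|x|=L/4$ on;
- for $d=2$, linearly in $\log|x|$, vanishing from $|x|=L/4$ on;
- for $d\ge3$, linearly in $|x|$, vanishing from $|x|=2r_1$ on.

Direct integration gives $\int|\nabla\phi|^2\le\int|\nabla\phi_0|^2\le C/R$. For large $L$, we have $\phi=1$ on $A'$ and $\phi=0$ on $A$, so the difference of log-ratios is exactly $\epsilon$. Take $\epsilon=c\min\{1,\sqrt{VR/n}\}$. ∎

**Proof of Theorem 4(c).** Let $U=0$ and $\phi(x)=\sin(2\pi\,e_1\cdot x/L)$. Take $A=\{\phi\le-1/2\}$ and $A'=\{\phi\ge1/2\}$. Both ratios to the probe are bounded, the difference of log-ratios is at least $\epsilon$, and $\int|\nabla\phi|^2\le CV/L^2$. Take $\epsilon=c\min\{1,L/\sqrt n\}$. ∎
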